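\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathbf K}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\oo}{\mathbf o}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\cut}{cut}

\title{Sparse polynomial optimization: the optimal worst-case size of linear and semidefinite relaxations}
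\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization over $[0,1]^n$ of polynomials of fixed degree $D\geq2$ whose sparsity pattern has $p$ blocks of at most $w$ variables and satisfies the running intersection property. We determine how large a semidefinite relaxation must be, for the worst such pattern, to have error $\eps$ relative to the $\ell_1$-norm of the coefficients. The constraints of the relaxation are arbitrary but independent of the objective, and its size is the total number of entries of its semidefinite matrices. For fixed $w\geq3$ and $p\geq C\log^3(1/\eps)$ the answer is $p\,\eps^{-w/2+o(1)}$. With sparse polynomial constraints that may be violated by a relative amount $\eps$, it is $p\,\eps^{-w+o(1)}$. The lower bounds hold already for quadratic data, and linear programs attain both sizes. The main tool is a lower bound $2^{N-o(N)}$ on the size of semidefinite formulations of quadratic optimization over $\{0,1\}^N$.
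\end{abstract}

\section{Introduction}

This paper is concerned with convex relaxations of the problem
\begin{equation}\label{pb}
f^*:=\min_{\x}\,\{f(\x):\x\in\K\},\qquad
\K:=\{\x\in[0,1]^n: g_j(\x)\geq0,\ j=1,\ldots,m\},\tag{P}
\end{equation}
where $f$ and the $g_j$ are polynomials of degree at most $D$. The problem is \emph{sparse}: the variables are covered by $p$ blocks of at most $w$ variables, the blocks satisfy the Running Intersection Property (RIP), and every $g_j$ and every monomial of $f$ involves a single block.

The sparse SOS hierarchy of Waki et al.\ \cite{waki}, whose convergence was proved by Lasserre \cite{lasserre}, exploits this structure. Its matrices, however, grow with the relaxation order. Weisser, Lasserre and Toh \cite{wlt}, building on \cite{bsos}, therefore introduced the Sparse-BSOS hierarchy. It keeps the order of the matrices fixed and gains accuracy by adding linear inequalities. They proved that it converges, and they measured experimentally how its cost depends on the number of blocks, their size and their overlaps.

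\subsection*{Motivation}

Two questions underlie that work. How small can a relaxation of a sparse problem be at a given accuracy? And how much is lost by giving up large semidefinite constraints?

Convergence rates, such as those of \cite{kmr} for sparse problems and the optimal ones announced in \cite{optimal} for dense problems, describe particular hierarchies. They leave open that another positivity certificate does much better. Bienstock and Mu\~noz \cite{bm} constructed a linear program (LP) of size $O((2D/\eps)^w\,n\log(D/\eps))$ that solves \eqref{pb}, for linear $f$, with tolerance $\eps$ on feasibility and optimality. Faenza, Mu\~noz and Pokutta \cite{fmp} showed that some $0/1$ sets with blocks of size $w$ need linear and semidefinite descriptions of size exponential in $w$. Their sets come from a counting argument, and their bound does not determine the power of $1/\eps$.

\subsection*{Contribution}

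We answer both questions in the worst case over patterns. We allow every semidefinite program (SDP) whose feasible set does not depend on $f$. The size of an SDP with matrix inequalities of orders $s_1,\ldots,s_r$ is $\sum_i s_i^2$, and errors are relative to the $\ell_1$-norm of the coefficients. Fix $w\geq3$ and $D\geq2$, let $\eps\to0$, and let $p\geq C\log^3(1/\eps)$. Theorem \ref{thm:main} states the following.
\begin{itemize}
\item On the box $\K=[0,1]^n$ the optimal size is $p\,\eps^{-w/2+o(1)}$. The lower bound holds for quadratic objectives.
\item With constraints that may be violated by $\eps$, the optimal size is $p\,\eps^{-w+o(1)}$. The lower bound holds for linear objectives and quadratic constraints. Thus no SDP improves the exponent $w$ of Bienstock and Mu\~noz.
\end{itemize}
In both cases an LP has the optimal size. So, in this worst-case sense, bounding the order of the semidefinite constraints costs at most a factor $\eps^{-o(1)}$. The upper bounds are elementary, and the second one is essentially that of \cite{bm}. Our contribution is the lower bounds.

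\paragraph{The sparsity pattern.}
In the patterns that give these lower bounds, every block shares at most two variables with the preceding ones. Small overlaps alone therefore do not help. We also treat the banded patterns used in the experiments of \cite{wlt}. If consecutive blocks share $\oo\geq3$ variables and $p\geq C\log^3(1/\eps)$, then quadratic optimization on the box needs size $p\,\eps^{-(\oo-2)/2+o(1)}$ (Theorem \ref{thm:banded}). Finally, for bounded coefficients and fixed \emph{absolute} accuracy, the worst-case size is at least $p^{w/2-o(1)}$ when $w\geq3$ (Corollary \ref{cor:absolute}).

\paragraph{The method.}
A real variable can store about $\frac12\log(1/\eps)$ binary digits when errors are penalized quadratically, and about $\log(1/\eps)$ digits when they are limited by constraints. This reduces our problem to quadratic optimization over $\{0,1\}^N$, where $N$ is $w$ times the number of digits. To obtain the exact exponent we need a lower bound $2^{N-o(N)}$ for that problem, since any smaller base would lose a constant factor. The bound must also tolerate small errors. And it must add up over independent copies, which extension complexity does not do in general \cite{liu}. Theorem \ref{thm:boolean} has these three properties.

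For LPs, an exponential bound for the Boolean problem is due to Fiorini et al.\ \cite{fiorini}, and Kaibel and Weltge \cite{kw} obtained $1.5^N$. Lee, Raghavendra and Steurer \cite{lrs} proved a bound $2^{N^{\Omega(1)}}$ for SDPs. Exponential SDP bounds for combinatorial problems have recently appeared in \cite{bounded,kl,openai}, and \cite{bounded} also uses the size $\sum_i s_i^2$. We claim no priority for exponential growth in itself, and we do not use these results.

As in \cite{lrs}, our hard objectives come from Grigoriev's knapsack inequality \cite{grigoriev}: the polynomial $z(z-1)$ is nonnegative on $\Z$ and negative at $1/2$. Averaging over a random linear form in order to damp high frequencies is familiar from communication complexity \cite{sherstov}. The step that we believe to be new is to alternate such averages with a folding of frequencies that preserves positive semidefiniteness (Lemmas \ref{lem:fold} and \ref{lem:iterate}).

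\section{Preliminaries}

\subsection{Notation and definitions}

For a polynomial $f=\sum_\gamma f_\gamma\x^\gamma$ let $\|f\|_1:=\sum_\gamma|f_\gamma|$. Then $|f|\leq\|f\|_1$ on $[0,1]^n$, and $\|fg\|_1\leq\|f\|_1\|g\|_1$. For a matrix, $\|A\|$ is the Frobenius norm. For Hermitian matrices we put $\langle A,B\rangle:=\tr AB$, and $A\succeq0$ means that $A$ is positive semidefinite (psd). The symbol $\E$ denotes the uniform average over a finite set. Logarithms are to base $2$, and $\chi(\theta):=\exp(2\pi\sqrt{-1}\,\theta)$.

\subsection{A sparsity pattern}

A \emph{pattern} is a list of blocks $I_1,\ldots,I_p$ covering $\{1,\ldots,n\}$ that has the RIP: for every $\ell\geq2$, the set $I_\ell\cap(I_1\cup\cdots\cup I_{\ell-1})$ is contained in one block $I_{\ell'}$ with $\ell'<\ell$. A polynomial is \emph{sparse} if each of its monomials involves variables of one block only.

\begin{assumption}\label{ass}
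Every block has at most $w$ elements. Every $g_j$ has degree at most $D$ and involves variables of one block only. The set $\K$ is nonempty.
\end{assumption}

For $\eps>0$ put
\[
\K_\eps:=\{\x\in[0,1]^n: g_j(\x)\geq-\eps\|g_j\|_1,\ j=1,\ldots,m\}.
\]
If there are no constraints, then $\K_\eps=\K=[0,1]^n$.

\subsection{Semidefinite formulations}

The following is a version with tolerances of the usual model \cite{bpz,lrs}.

\begin{definition}\label{def:form}
Let $\cF$ be a set of polynomials. An \emph{$\eps$-formulation} for $\cF$ on $\K$ consists of a set
\[
\cY=\{\y: A_i(\y)\succeq0,\ i=1,\ldots,r\},
\]
a point $\y(\x)\in\cY$ for each $\x\in\K$, and an affine function $L_f$ for each $f\in\cF$. Here $\y$ ranges over a finite-dimensional affine space, and $A_i$ is an affine map into the real symmetric matrices of order $s_i$. For all $f\in\cF$ we require
\begin{align}
|L_f(\y(\x))-f(\x)|&\leq\eps\|f\|_1&&\text{for all }\x\in\K,\label{eq:lift}\\
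L_f(\y)&\geq\min_{\K_\eps}f-\eps\|f\|_1&&\text{for all }\y\in\cY.\label{eq:bound}
\end{align}
The \emph{size} of the formulation is $\sum_i s_i^2$. It is \emph{linear} if all $s_i=1$. It is an \emph{$\eps$-relaxation} if the left side of \eqref{eq:lift} is always zero.
\end{definition}

Linear equations and free variables are not counted, and no regularity of $\x\mapsto\y(\x)$ is assumed. The formulation need not respect the pattern. The moment forms of the hierarchies of \cite{bsos,waki,wlt} are relaxations in this sense, as soon as they satisfy \eqref{eq:bound}: there $\y(\x)$ is a vector of monomials and $L_f(\y)=\sum_\gamma f_\gamma y_\gamma$.

We need two standard facts and include their short proofs. The first is the easy half of the factorization theorem \cite{fiorini,gpt}.

\begin{lemma}\label{lem:factor}
Let $\cY\neq\emptyset$ be as in Definition \ref{def:form}, and let $L$ be affine and nonnegative on $\cY$. Then there are $c\geq0$ and $B_i\succeq0$ with $L(\y)=c+\sum_i\langle A_i(\y),B_i\rangle$ for all $\y\in\cY$.
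\end{lemma}
\begin{proof}
Take $\y_0$ in the relative interior of $\cY$. For each $\y\in\cY$ there is $\theta>0$ with $A_i(\y_0)\succeq\theta A_i(\y)$. So $A_i(\y)$ vanishes on $\ker A_i(\y_0)$, and this remains true on the affine hull of $\cY$. Within this hull, $\cY$ is therefore defined by the compressions of the $A_i$ to the ranges of the $A_i(\y_0)$. This system is strictly feasible, and strong duality gives the identity with $c=\inf_{\cY}L$.
\end{proof}

The second is a rescaling in the manner of Lewis \cite{lewis}. See \cite{bdp} for the use of rescaling in lower bounds for SDPs.

\begin{lemma}\label{lem:scale}
Let $A(u)$ and $B(v)$ be finite families of real psd matrices of order $s$. They can be replaced by psd matrices of order at most $s$, with the same products $\langle A(u),B(v)\rangle$, such that for all $v$
\[
\|B(v)\|^2\;\E_u\|A(u)\|^2\leq s^2\,\E_u\langle A(u),B(v)\rangle^2.
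\]
\end{lemma}
\begin{proof}
There is nothing to prove if all $A(u)$ vanish. Otherwise, after compressing to the range of $\sum_uA(u)$, we may assume that this sum is positive definite. Then $\E_u(\tr TA(u)T^\top)^2$ attains a minimum $\Theta>0$ over the matrices $T$ with $\det T=1$. For a minimizer $T$, replace $A$ by $TAT^\top$ and $B$ by $T^{-\top}BT^{-1}$. The first-order condition now reads $\E_u[(\tr A(u))A(u)]=(\Theta/s)I$. Hence
\[
\frac\Theta s\tr B(v)=\E_u\big[\tr A(u)\,\langle A(u),B(v)\rangle\big]
\leq\Theta^{1/2}\big(\E_u\langle A(u),B(v)\rangle^2\big)^{1/2}.
\]
The claim follows because the Frobenius norm of a psd matrix is at most its trace.
\end{proof}

\subsection{A preliminary result}

In this section we prove the lower bound for Boolean quadratic optimization. Fix positive integers $h$, $G$, $J$ with $8Gh\leq J$, and put
\[
R:=J^2\,2^h,\qquad Q:=JR.
\]
For $\xi\in\Z_Q$ let $|\xi|$ be its cyclic distance to $0$, and let $\Omega_j:=\{\xi\in\Z_Q:|\xi|\leq jR\}$.

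The space $\C^{\Z_Q}$ has the standard basis $(\delta_z)$ and the orthonormal Fourier basis $\phi_\xi:=Q^{-1/2}\sum_z\chi(\xi z/Q)\delta_z$. A matrix $\cA$ acting on $\C^{\Z_Q}\otimes\C^s$ has $s\times s$ entries $\cA[z,z']$ in the first basis and $\widehat\cA[\xi,\xi']$ in the second. By its \emph{diagonal} we mean the function
\begin{equation}\label{eq:diag}
z\mapsto\cA[z,z]=\frac1Q\sum_{\xi,\xi'}\chi\big((\xi-\xi')z/Q\big)\,\widehat\cA[\xi,\xi'].
\end{equation}
We measure the part of $\cA$ outside the low frequencies by
\[
\out_j(\cA)^2:=\sum_{(\xi,\xi')\notin\Omega_j\times\Omega_j}\|\widehat\cA[\xi,\xi']\|^2.
\]

For an offset $c\in\{0,\ldots,R-1\}$, divide $\Z_Q$ into the $J$ arcs
\[
\{kR-c,\ldots,kR-c+R-1\},\qquad k=0,\ldots,J-1.
\]
Given $j\geq0$, we label each frequency $\xi$. Its label $\mu(\xi)$ is $0$ if its arc meets $\Omega_j$, and is the index $k$ of its arc otherwise. The arc of index $0$ contains $0$, so in both cases
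\begin{equation}\label{eq:label}
\xi-\mu(\xi)R\in\Omega_{j+1}.
\end{equation}
Put
\[
\cut_{j,c}(\cA)^2:=\sum_{\mu(\xi)\neq\mu(\xi')}\|\widehat\cA[\xi,\xi']\|^2.
\]
If this quantity is zero, each high arc can be translated to the origin without changing the diagonal. The next lemma is a stable form of this observation.

\begin{lemma}[Folding]\label{lem:fold}
For every $\cA\succeq0$ and all $j$, $c$, there is $\cA'\succeq0$ with the same diagonal as $\cA$ and with
\[
\out_{j+1}(\cA')\leq4J\,\cut_{j,c}(\cA).
\]
\end{lemma}
\begin{proof}
We use the following relative of the Powers--St{\o}rmer inequality \cite{ps}:
\begin{equation}\label{eq:sqrt}
\|X(Y-X)\|\leq\|Y^2-X^2\|\qquad\text{for }X,Y\succeq0.
\end{equation}
To prove it, let $u$ and $v$ run through orthonormal eigenbases of $X$ and $Y$, with eigenvalues $x$ and $y$. The corresponding entries of the two matrices are $x(y-x)u^*v$ and $(y^2-x^2)u^*v$, and $x|y-x|\leq|y^2-x^2|$.

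Operators on $\C^{\Z_Q}$ will act as the identity on $\C^s$. Let $U$ be the unitary operator with $U\phi_\xi=\chi(\mu(\xi)/J)\phi_\xi$. Since $U^J=I$ and $J$ divides $Q$, the power $U^z$ is defined for $z\in\Z_Q$. Define $W$ by
\[
W\delta_z:=U^z\delta_z=Q^{-1/2}\sum_\xi\chi\big(-(\xi-\mu(\xi)R)z/Q\big)\,\phi_\xi.
\]
By \eqref{eq:label}, $W\phi_\eta=0$ for $\eta\notin\Omega_{j+1}$. Hence $\out_{j+1}(W^*\cA W)=0$.

Let $X:=\cA^{1/2}$. Define $V(\delta_z\otimes v):=U^zX(\delta_z\otimes v)$ for $v\in\C^s$, and put $\cA':=V^*V\succeq0$. Then
\[
\cA'[z,z']=(XU^{z'-z}X)[z,z'],\qquad (W^*\cA W)[z,z']=(U^{-z}\cA U^{z'})[z,z'].
\]
In particular $\cA'$ and $\cA$ have the same diagonal. Group the pairs $(z,z')$ by their residues $(t,t')$ modulo $J$, and write $X_t:=U^tXU^{-t}$. We obtain
\[
\|\cA'-W^*\cA W\|^2\leq\sum_{t,t'\in\Z_J}\|XU^{t'-t}X-U^{-t}\cA U^{t'}\|^2
=\sum_{t,t'\in\Z_J}\|X_tX_{t'}-X_0^2\|^2.
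\]
The Fourier entries of $X_t^2=U^t\cA U^{-t}$ are $\chi(t(\mu(\xi)-\mu(\xi'))/J)\,\widehat\cA[\xi,\xi']$. Therefore $\|X_t^2-X_{t'}^2\|\leq2\cut_{j,c}(\cA)$ for all $t,t'$. By \eqref{eq:sqrt},
\[
\|X_tX_{t'}-X_0^2\|\leq\|X_t(X_{t'}-X_t)\|+\|X_t^2-X_0^2\|\leq4\cut_{j,c}(\cA).
\]
Thus $\out_{j+1}(\cA')\leq\|\cA'-W^*\cA W\|\leq4J\cut_{j,c}(\cA)$.
\end{proof}

From now until the end of this section, $u$ ranges over $\{0,1\}^{Gh}$ and $a$ ranges over $\{0,\ldots,R-1\}^{Gh}$. Define $\vartheta>0$ by
\[
\vartheta^2:=Q\,(32J^2\,2^{-h})^G.
\]

\begin{lemma}\label{lem:iterate}
Let $A(u,t)$, $t\in\Z_Q$, be psd matrices of order $s$ with mean $\bar A$. Then there are psd matrices $\cA(a)$ on $\C^{\Z_Q}\otimes\C^s$ such that
\[
\cA(a)[z,z]=\E_u\,A(u,z+a\cdot u),\qquad
\E_a\out_G(\cA(a))^2\leq\vartheta^2\,\E_{u,t}\|A(u,t)-\bar A\|^2.
\]
\end{lemma}
\begin{proof}
Split $u=(u^1,\ldots,u^G)$ and $a=(a^1,\ldots,a^G)$ into groups of $h$ coordinates. For $j=0,\ldots,G$ we construct psd matrices $\cA_j$, depending on $a^1,\ldots,a^j$ and $u^{j+1},\ldots,u^G$, with diagonal
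\[
\cA_j[z,z]=\E_{u^1,\ldots,u^j}\,A\big(u,\,z+a^1\cdot u^1+\cdots+a^j\cdot u^j\big).
\]
Let $\cA_0$ have the diagonal $A(u,\cdot)$ and no other nonzero entries. Given $\cA_j$, write $u':=u^{j+1}$ and $a':=a^{j+1}$, and define
\[
\cB[z,z']:=\E_{u'}\,\cA_j[z+a'\cdot u',\,z'+a'\cdot u'].
\]
This matrix is psd and has the diagonal required of $\cA_{j+1}$. With $\zeta:=\xi-\xi'$ we have
\[
\widehat\cB[\xi,\xi']=\E_{u'}\,\chi(\zeta\,a'\cdot u'/Q)\,\widehat\cA_j[\xi,\xi'].
\]

Let $\kappa(\zeta):=R^{-1}\sum_{b=0}^{R-1}\chi(\zeta b/Q)$. Then $|\kappa(\zeta)|\leq1$, and summing the geometric series gives $|\kappa(\zeta)|\leq J/(2|\zeta|)$ for $\zeta\neq0$. Consider the $2^h$ functions $a'\mapsto\chi(\zeta\,a'\cdot u'/Q)$. Their Gram matrix is the $h$-th tensor power of a Hermitian $2\times2$ matrix with unit diagonal and off-diagonal entries of modulus $|\kappa(\zeta)|$. Its largest eigenvalue is $(1+|\kappa(\zeta)|)^h$. Averaging over all remaining parameters as well, we get
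\begin{equation}\label{eq:damp}
\E\|\widehat\cB[\xi,\xi']\|^2\leq\Big(\frac{1+|\kappa(\zeta)|}2\Big)^h\,\E\|\widehat\cA_j[\xi,\xi']\|^2.
\end{equation}

Now choose the offset $c$ uniformly at random. The labels of $\xi$ and $\xi'$ differ with probability at most $\min\{1,|\zeta|/R\}$, and they never differ if $\xi,\xi'\in\Omega_j$. Moreover
\begin{equation}\label{eq:mult}
\min\{1,|\zeta|/R\}\,\Big(\frac{1+|\kappa(\zeta)|}2\Big)^h\leq2\cdot2^{-h}.
\end{equation}
Indeed, if $|\zeta|\geq hJ$ then $(1+|\kappa(\zeta)|)^h\leq(1+\frac1{2h})^h\leq2$. If $|\zeta|<hJ$ then $|\zeta|/R\leq2^{-h}$. By \eqref{eq:damp} and \eqref{eq:mult}, some offset $c$ satisfies
\[
\E\cut_{j,c}(\cB)^2\leq2\cdot2^{-h}S_j,\qquad
S_j:=\sum_{\substack{(\xi,\xi')\notin\Omega_j\times\Omega_j\\ \xi\neq\xi'}}\E\|\widehat\cA_j[\xi,\xi']\|^2.
\]
Let $\cA_{j+1}$ be the matrix that Lemma \ref{lem:fold} produces from $\cB$ with this offset. Then
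\[
S_{j+1}\leq\E\out_{j+1}(\cA_{j+1})^2\leq32J^2\,2^{-h}S_j.
\]
Finally, $I\otimes\bar A$ has no nonzero Fourier entry with $\xi\neq\xi'$. Hence
\[
S_0\leq\E\|\cA_0-I\otimes\bar A\|^2=Q\,\E_{u,t}\|A(u,t)-\bar A\|^2,
\]
and $\cA(a):=\cA_G$ has the stated properties.
\end{proof}

\begin{theorem}\label{thm:boolean}
There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. For every sufficiently large $N$ there is a finite set $\cF_N$ of multilinear quadratic polynomials $F$, nonnegative on $\{0,1\}^N$ and with $\|F\|_1\leq2^{C_0\sqrt{N\log N}}$, for which the following holds.

Let $\nu\geq1$. Suppose that real psd matrices $A_i(\bbeta)$ and $B_i(l,F)$ of order $s_i$ satisfy
\begin{equation}\label{eq:approx}
\Big|\sum_i\langle A_i(\bbeta),B_i(l,F)\rangle-F(\beta^l)\Big|\leq c_0
\end{equation}
for all $\bbeta=(\beta^1,\ldots,\beta^\nu)\in(\{0,1\}^N)^\nu$, all $l\in\{1,\ldots,\nu\}$ and all $F\in\cF_N$. Then
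\[
\sum_i s_i^2\geq\nu\,2^{N-C_0\sqrt{N\log N}}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: an interpolation formula.} Fix a smooth $1$-periodic function that equals $\chi(\theta/2)$ for $|\theta|\leq1/4$. Write its Fourier series as $\sum_{z\in\Z}\psi_z\chi(\theta z)$; the coefficients $\psi_z$ decay faster than any power. If $T$ is a finite linear combination of functions $z\mapsto\chi(\theta z)$ with $|\theta|\leq1/4$, then $\sum_z\psi_zT(z)=T(1/2)$. Differentiating the series at $\theta=0$ gives $\sum_z\psi_zz^k=2^{-k}$ for all $k\geq0$. Therefore
\begin{equation}\label{eq:interp}
\sum_{z\in\Z}\psi_z\big(T(z)-z(z-1)\big)=T(1/2)+\tfrac14.
\end{equation}
Put $\Psi:=\sum_z|\psi_z|\geq1$ and $c_0:=1/(16\Psi)$.

\emph{Step 2: the polynomials.} Let $h:=\lceil\sqrt{N\log N}\,\rceil$, and let $J$ be the power of two in $[8N,16N)$. Then $Q=J^32^h$ is a power of two and $\log Q=O(h)$. Put $G:=\lfloor(N-\log Q)/h\rfloor$. For large $N$ we have $G\geq1$, $8Gh\leq J$ and $Gh=N-O(h)$. Since $G\log J=O(h)$,
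\begin{equation}\label{eq:theta}
\vartheta^2\leq2^{-N+O(h)}.
\end{equation}
Use $Gh$ coordinates of $\beta\in\{0,1\}^N$ as the vector $u$, and $\log Q$ further coordinates as the binary digits of an integer $t\in\{0,\ldots,Q-1\}$. Set the remaining coordinates to zero. Let $\cF_N$ consist of the multilinear reductions of
\[
F_a(u,t):=(t-Q/2-a\cdot u)(t-Q/2-a\cdot u-1).
\]
Their values are products of consecutive integers, hence nonnegative. Since $0\leq a\cdot u\leq NR\leq Q/8$, we have $\|F_a\|_1\leq4Q^2$ and $F_a+1\leq Q^2$.

Write $B_i(l,a)$ for $B_i(l,F_a)$, and rescale each pair of families $A_i$, $B_i$ by Lemma \ref{lem:scale}. Let $\bar A_i$ be the mean of $A_i$, and let $A_i^l(u,t)$ be its conditional mean given $\beta^l=(u,t)$. Define $\lambda_{il},\tau_{il}\geq0$ by
\[
\lambda_{il}^2:=\E\|A_i^l-\bar A_i\|^2,\qquad \tau_{il}^2:=\E_a\|B_i(l,a)\|^2.
\]

\emph{Step 3: one copy.} We claim that for large $N$ and every $l$,
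\begin{equation}\label{eq:one}
\vartheta\sum_i\lambda_{il}\tau_{il}\geq c_0.
\end{equation}
For $z\in\Z$ put
\[
\Phi(z):=\sum_i\E_{a,u}\big\langle A_i^l(u,\,z+Q/2+a\cdot u),B_i(l,a)\big\rangle,
\]
where the second argument of $A_i^l$ is reduced modulo $Q$. If $|z|\leq Q/4$, no reduction occurs, and \eqref{eq:approx} gives $|\Phi(z)-z(z-1)|\leq c_0$. For the other integers $z$ we have $0\leq\Phi(z)\leq Q^2\leq16z^2$, so $|\Phi(z)-z(z-1)|\leq16z^2$.

Apply Lemma \ref{lem:iterate} to $A_i^l$, and call the resulting matrices $\cA_i(a)$. For \emph{real} $z$ define
\[
T(z):=\frac1Q\sum_i\E_a\sum_{\xi,\xi'=-GR}^{GR}\chi\Big(\frac{(\xi-\xi')(z+Q/2)}Q\Big)\,
\tr\big(\widehat{\cA_i(a)}[\xi,\xi']\,B_i(l,a)\big).
\]
All $\cA_i(a)$ and $B_i(l,a)$ are psd, so $T\geq0$ on $\R$. The frequencies of $T$ have modulus at most $2GR/Q=2G/J\leq1/4$. For integer $z$, formula \eqref{eq:diag} shows that $T(z)$ is obtained from $\Phi(z)$ by deleting the Fourier entries of the $\cA_i(a)$ outside $\Omega_G\times\Omega_G$. The deleted part has norm $\out_G(\cA_i(a))$. Hence, by Cauchy--Schwarz,
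\[
|T(z)-\Phi(z)|\leq\sum_i\E_a\big[\out_G(\cA_i(a))\,\|B_i(l,a)\|\big]\leq\vartheta\sum_i\lambda_{il}\tau_{il}
\qquad(z\in\Z).
\]
Since $T(1/2)\geq0$, identity \eqref{eq:interp} yields
\[
\frac14\leq\Psi\Big(\vartheta\sum_i\lambda_{il}\tau_{il}+c_0\Big)+16\sum_{|z|>Q/4}|\psi_z|z^2.
\]
The last term is at most $1/8$ for large $N$. This proves \eqref{eq:one}.

\emph{Step 4: summing over the copies.} The $\beta^l$ are independent, so the functions $A_i^l-\bar A_i$, $l=1,\ldots,\nu$, are projections of $A_i$ onto mutually orthogonal subspaces. Thus $\sum_l\lambda_{il}^2\leq\E\|A_i\|^2$. Write $k_{il}:=\langle A_i(\bbeta),B_i(l,a)\rangle$. These numbers are nonnegative, and $\sum_ik_{il}\leq Q^2$. Sum \eqref{eq:one} over $l$, and apply Cauchy--Schwarz and Lemma \ref{lem:scale}:
\begin{align*}
\nu c_0&\leq\vartheta\sum_i\Big(\E\|A_i\|^2\sum_l\tau_{il}^2\Big)^{1/2}
\leq\vartheta\sum_is_i\Big(\sum_l\E\,k_{il}^2\Big)^{1/2}\\
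&\leq\vartheta\Big(\sum_is_i^2\Big)^{1/2}\Big(\sum_l\E\sum_ik_{il}^2\Big)^{1/2}
\leq\vartheta\,Q^2\,\nu^{1/2}\Big(\sum_is_i^2\Big)^{1/2}.
\end{align*}
Together with \eqref{eq:theta} and $Q=2^{O(h)}$, this gives $\sum_is_i^2\geq\nu\,2^{N-O(h)}$.
\end{proof}

With $\nu=1$ and Lemma \ref{lem:factor}, the theorem shows that every exact semidefinite formulation of quadratic optimization over $\{0,1\}^N$ has size $2^{N-o(N)}$ or more. The LP with one weight for each point has size $2^N$.

\section{Main result}

\subsection{A linear relaxation}

The upper bounds come from consistent probability distributions on a grid, as in \cite{bm}. On the box, unbiased rounding makes the error quadratic in the mesh.

\begin{lemma}\label{lem:upper}
Let Assumption \ref{ass} hold, and let $0<\eps\leq1$. The sparse polynomials of degree at most $D$ have a linear $\eps$-relaxation on $\K$ of size at most $Cp\,\eps^{-w}$. If there are no constraints, they have one of size at most $Cp\,\eps^{-w/2}$. Here $C$ depends only on $w$ and $D$.
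\end{lemma}
\begin{proof}
Let $q:=\lceil D/\eps\rceil$ in the first case and $q:=\lceil D/\sqrt\eps\,\rceil$ in the second. Let $Z_\ell$ be the set of points $\z\in\{0,1/q,\ldots,1\}^{I_\ell}$ that satisfy $g_j(\z)\geq-\eps\|g_j\|_1$ for all $g_j$ involving only variables of $I_\ell$.

The variables of the LP are a probability vector $\omega_\ell$ on each $Z_\ell$, and a number $y_\gamma$ for each sparse monomial $\x^\gamma$ of degree at most $D$. For $\ell\geq2$ we require that $\omega_\ell$ and $\omega_{\ell'}$ have the same marginal on $I_\ell\cap I_{\ell'}$, where $\ell'$ is given by the RIP. For each $\gamma$ we choose a block $I_\ell$ containing its variables and require
\begin{equation}\label{eq:lp}
\Big|y_\gamma-\sum_{\z\in Z_\ell}\omega_\ell(\z)\,\z^\gamma\Big|\leq\eps.
\end{equation}
Put $L_f:=\sum_\gamma f_\gamma y_\gamma$. There are at most $p\big((q+1)^w+2\binom{w+D}{D}\big)$ inequalities.

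By the RIP, feasible $\omega_\ell$ are the marginals of one distribution $\omega$ on $\K_\eps$. To construct it, sample the blocks in order, each conditionally on its intersection with the earlier ones. By \eqref{eq:lp}, $L_f\geq\int f\,d\omega-\eps\|f\|_1$, which gives \eqref{eq:bound}.

Given $\x\in\K$, round the coordinates independently to the two nearest grid values, so that the random point $\z$ has mean $\x$. Let $\omega_\ell$ be its marginals, and put $y_\gamma:=\x^\gamma$. Then $L_f=f(\x)$, and it remains to check feasibility.

In the first case $|\z^\gamma-\x^\gamma|\leq D/q\leq\eps$ always holds. So $\omega_\ell$ is supported on $Z_\ell$, and \eqref{eq:lp} holds. In the second case, the error bound for linear interpolation shows that the mean of $z_i^{\gamma_i}$ is within $\gamma_i^2/(8q^2)$ of $x_i^{\gamma_i}$. By independence the mean of $\z^\gamma$ is within $D^2/(8q^2)\leq\eps$ of $\x^\gamma$.
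\end{proof}

\subsection{Storing binary digits in real variables}

Fix $d\geq1$, let $k\geq2$, and put $N:=dk$. We index $\beta\in\{0,1\}^N$ by positions $(i,j)$ with $1\leq i\leq d$ and $1\leq j\leq k$. We store $\beta$ in $d$ real variables, called \emph{registers}, with values $\rho_i=\sum_j2^{-j}\beta_{ij}$.

\begin{definition}\label{def:enc}
An \emph{encoder} consists of a pattern, a set $\cD$ of \emph{digit variables}, a list $\cE$ of affine polynomials, and a point $\x(\beta)$ of the unit box for each $\beta\in\{0,1\}^N$. Each $e\in\cE$ involves one block and has $\|e\|_1\leq3$. We require the following.
\begin{enumerate}[(i)]
\item At $\x(\beta)$ all $e\in\cE$ vanish, and all digit variables equal $0$ or $1$.
\item For any two distinct positions $(i,j)$ and $(i',j')$, some block contains two digit variables whose values at $\x(\beta)$ are $\beta_{ij}$ and $\beta_{i'j'}$, for all $\beta$.
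\item If a point $\x$ of the box satisfies
\[
\Delta(\x):=\sum_{e\in\cE}|e(\x)|+\sum_{b\in\cD}\min\{b,1-b\}<2^{-k-1},
\]
then there is $\beta$ such that rounding the digit variables of $\x$ gives their values at $\x(\beta)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:enc}
There are encoders of the following two types, each with $O(k^3)$ variables, blocks and elements of $\cE$. The implied constant depends only on $d$.
\begin{enumerate}[(a)]
\item \emph{Tree type.} The first block has $d$ variables. Each later block has at most three variables, of which at most two occur in earlier blocks. For each pair $b,b'$ of digit variables chosen in (ii), there is a block $\{b,b',\pi\}$ whose variable $\pi$ equals $bb'$ at every $\x(\beta)$.
\item \emph{Band type.} The blocks are the sets of $d+3$ consecutive variables.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the familiar encoding of a subset sum by its partial sums. Let $\sigma$ be a permutation of $\{1,\ldots,k\}$. A \emph{reader} of the register $\rho_i$ has digit variables $b_1,\ldots,b_k$ and further variables $v_1,\ldots,v_{k-1}$. With the conventions $v_0:=\rho_i$ and $v_k:=0$, it contributes to $\cE$ the polynomials
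\[
e_t:=v_{t-1}-v_t-2^{-\sigma(t)}b_t,\qquad t=1,\ldots,k.
\]
At $\x(\beta)$ we set $b_t:=\beta_{i\sigma(t)}$ and $v_t:=\sum_{t'>t}2^{-\sigma(t')}b_{t'}$, so that (i) holds. At an arbitrary point of the box, let $\bar b_t$ be the rounded value of $b_t$. Summing the $e_t$ gives
\begin{equation}\label{eq:read}
\Big|\rho_i-\sum_t2^{-\sigma(t)}\bar b_t\Big|\leq\sum_t|e_t|+\sum_t\min\{b_t,1-b_t\}.
\end{equation}
Two multiples of $2^{-k}$ at distance less than $2^{-k-1}$ from the same number are equal. So if $\Delta<2^{-k-1}$, all readers of a register find the same digits, which is (iii).

(a) The first block is $\{\rho_1,\ldots,\rho_d\}$. For each pair of positions $(i,j)$, $(i',j')$, take a new reader of $\rho_i$ with $\sigma(k)=j$ and a new reader of $\rho_{i'}$ with $\sigma'(k)=j'$. The variables of the second reader carry primes. Let $(c_0,\ldots,c_k)$ denote the list $(v_0,\ldots,v_{k-1},b_k)$, and likewise with primes. Append, in this order, the blocks
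\begin{align*}
&\{c_{t-1},c_t,c_0'\},&&t=1,\ldots,k,\\
&\{c_k,c'_{t-1},c'_t\},&&t=1,\ldots,k,\\
&\{v_{t-1},v_t,b_t\},\ \{v'_{t-1},v'_t,b'_t\},&&t=1,\ldots,k-1,
\end{align*}
and finally $\{b_k,b_k',\pi\}$ with a new variable $\pi$, which we set to $b_kb_k'$ at $\x(\beta)$. Each appended block has exactly one new variable, and its other variables lie in one earlier block. So the RIP holds. Each $e_t$ and $e'_t$ involves one block, and $b_k,b_k'$ satisfy (ii).

(b) Arrange the variables in consecutive \emph{rounds} of length $d+2$. A round consists of a copy of each register, then a digit variable, then a partial sum. Add to $\cE$ the differences between consecutive copies of each register.

A reader occupies $k$ consecutive rounds, and its $v_0$ is the copy of $\rho_i$ in the first of them. The partial sum variable of its last round is unused and is set to $0$ at $\x(\beta)$. For each pair of positions, use a reader of $\rho_i$ with $\sigma(k)=j$, followed at once by a reader of $\rho_{i'}$ with $\sigma'(1)=j'$. The variables of each element of $\cE$ then lie among $d+3$ consecutive ones. So do $b_k$ and $b_1'$, which gives (ii). Adding to \eqref{eq:read} the differences between copies, we see that every reader of $\rho_i$ finds a number within $\Delta$ of the first copy of $\rho_i$. So (iii) holds again.

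Both constructions use $N(N-1)=O(k^2)$ readers, each of length $O(k)$.
\end{proof}

We say that a pattern \emph{contains $\nu$ copies} of an encoder if these copies use disjoint sets of variables, and each of their blocks lies in a block of the pattern.

\begin{lemma}\label{lem:reduce}
For each $d$ there is $C_1$ such that the following holds for large $k$. Let a pattern contain $\nu$ copies of an encoder from Lemma \ref{lem:enc}, and put $H:=2^{C_1\sqrt{k\log k}}$.
\begin{enumerate}[(a)]
\item If $\eps\leq4^{-k}/H$, every $\eps$-formulation for the sparse quadratic polynomials on the box has size at least $\nu2^{dk}/H$.
\item Let the encoder be of tree type. There are constraints of degree at most two, each involving one block and defining a nonempty set $\K$, with the following property. If $\eps\leq2^{-k}/H$, every $\eps$-formulation for the polynomials of degree at most one on $\K$ has size at least $\nu2^{dk}/H$.
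\end{enumerate}
\end{lemma}
\begin{proof}
Put $E:=|\cE|+|\cD|=O(k^3)$, and let $\cF_N$ be as in Theorem \ref{thm:boolean}. For $\bbeta=(\beta^1,\ldots,\beta^\nu)$, let $\x(\bbeta)$ equal $\x(\beta^l)$ on the $l$-th copy and zero outside the copies. For each $l$ and each $F\in\cF_N$ we construct an admissible objective $f$ such that
\begin{equation}\label{eq:goal}
f(\x(\bbeta))=F(\beta^l)\ \text{ for all }\bbeta,\qquad
\min_{\K_\eps}f\geq-\frac{c_0}4,\qquad \eps\|f\|_1\leq\frac{c_0}4.
\end{equation}

This suffices. By \eqref{eq:bound}, $L_f+c_0/2$ is nonnegative on $\cY$. By \eqref{eq:lift}, its value at $\y(\x(\bbeta))$ is within $c_0$ of $F(\beta^l)$. Lemma \ref{lem:factor} then gives \eqref{eq:approx}, with one additional matrix of order $1$ for the constant term. By Theorem \ref{thm:boolean} the size is at least $\nu2^{N-C_0\sqrt{N\log N}}-1$, which exceeds $\nu2^{dk}/H$ if $C_1$ is large.

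We work in the $l$-th copy. In each monomial of $F$, replace the coordinates of $\beta$ by digit variables provided by (ii). This gives a sparse quadratic polynomial $\tilde F$ with $\|\tilde F\|_1\leq\|F\|_1$ and $\tilde F(\x(\beta))=F(\beta)\geq0$. Comparing $\tilde F(\x)$ with its value after rounding, we deduce from (iii) that on the box
\begin{equation}\label{eq:round}
\Delta(\x)<2^{-k-1}\quad\Longrightarrow\quad\tilde F(\x)\geq-\|F\|_1\sum_{b\in\cD}\min\{b,1-b\}.
\end{equation}

(a) Put
\[
\Pi:=\sum_{e\in\cE}e^2+\sum_{b\in\cD}b(1-b),\qquad f:=\tilde F+4^{k+1}E\,\|F\|_1\,\Pi.
\]
The penalty $\Pi$ vanishes at every $\x(\beta)$. For $b\in[0,1]$ we have $\min\{b,1-b\}^2\leq b(1-b)$, so $\Delta^2\leq E\,\Pi$ on the box. If $\Delta\geq2^{-k-1}$, the second term of $f$ is therefore at least $\|F\|_1$, and $f\geq0$. If $\Delta<2^{-k-1}$, then \eqref{eq:round} and $\min\{b,1-b\}\leq2b(1-b)$ give $\tilde F\geq-2\|F\|_1\Pi$, and again $f\geq0$. Finally $\|\Pi\|_1\leq9E$, so
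\[
\|f\|_1\leq40E^2\,4^k\|F\|_1\leq4^k\,2^{O(\sqrt{k\log k})}.
\]
Thus \eqref{eq:goal} holds if $C_1$ is large.

(b) In every copy impose the constraints
\[
\pm e\geq0\quad(e\in\cE),\qquad b^2-b\geq0\quad(b\in\cD),\qquad\pm(\pi-bb')\geq0,
\]
the last ones for all blocks $\{b,b',\pi\}$. All points $\x(\bbeta)$ belong to $\K$. Let $f$ be obtained from $\tilde F$ by replacing each product $bb'$ by its variable $\pi$. Then $f$ has degree at most one, and $\|f\|_1\leq\|F\|_1$.

On $\K_\eps$ we have $|e|\leq3\eps$, $\min\{b,1-b\}\leq4\eps$ and $|\pi-bb'|\leq2\eps$. If $C_1$ is large, it follows that $\Delta\leq4E\eps<2^{-k-1}$. So \eqref{eq:round} gives $f\geq-(4E+2)\eps\|F\|_1$ on $\K_\eps$. Since $E\|F\|_1\leq2^{O(\sqrt{k\log k})}$, we again obtain \eqref{eq:goal}.
\end{proof}

\subsection{The optimal size}

For a constant $C$ put
\[
\Lambda_C(\eps):=2^{C\sqrt{\log(1/\eps)\,\log\log(1/\eps)}}.
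\]
As $\eps\to0$, this grows more slowly than any positive power of $1/\eps$.

\begin{theorem}\label{thm:main}
Fix $w\geq3$ and $D\geq2$. There are $C,\eps_0>0$ such that the following holds whenever $0<\eps\leq\eps_0$ and $p\geq C\log^3(1/\eps)$. Consider patterns with at most $p$ blocks of at most $w$ variables.
\begin{enumerate}[(a)]
\item For every such pattern, the sparse polynomials of degree at most $D$ have a linear $\eps$-relaxation on $[0,1]^n$ of size at most $Cp\,\eps^{-w/2}$. For some such pattern, every $\eps$-formulation for the sparse quadratic polynomials on $[0,1]^n$ has size at least
\[
p\,\eps^{-w/2}/\Lambda_C(\eps).
\]
\item For every such pattern and all constraints satisfying Assumption \ref{ass}, the sparse polynomials of degree at most $D$ have a linear $\eps$-relaxation on $\K$ of size at most $Cp\,\eps^{-w}$. For some such pattern and some such constraints of degree at most two, every $\eps$-formulation for the polynomials of degree at most one on $\K$ has size at least
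\[
p\,\eps^{-w}/\Lambda_C(\eps).
\]
\end{enumerate}
In the patterns giving the lower bounds, each block shares at most two variables with the union of the earlier blocks.
\end{theorem}
\begin{proof}
The upper bounds are Lemma \ref{lem:upper}. For the lower bounds take $d:=w$ and $L:=\log(1/\eps)$. Let $\theta:=1/2$ in (a) and $\theta:=1$ in (b), and choose
\begin{equation}\label{eq:k}
k:=\Big\lfloor\theta\big(L-C_1\sqrt{L\log L}\,\big)\Big\rfloor.
\end{equation}
Since $k\leq L$, the hypothesis on $\eps$ in the corresponding part of Lemma \ref{lem:reduce} holds. Also $k$ is large if $\eps_0$ is small.

The encoder of tree type has $p_0=O(k^3)$ blocks. They have at most $w$ variables because $w\geq3$. If $C$ is large, then $p\geq p_0$. Take $\nu:=\lfloor p/p_0\rfloor\geq p/(2p_0)$ disjoint copies and list their blocks one copy after another. This is a pattern with the stated overlaps. By Lemma \ref{lem:reduce}, every $\eps$-formulation has size at least
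\[
\frac p{2p_0}\,2^{wk-C_1\sqrt{k\log k}}\geq p\,2^{\theta wL-O(\sqrt{L\log L})}.
\]
This is the claim.
\end{proof}

\subsection{Banded patterns and absolute accuracy}

The \emph{banded pattern} with $p$ blocks of size $w$ and overlap $\oo<w$ has the blocks
\[
I_\ell:=\{(\ell-1)(w-\oo)+1,\ldots,(\ell-1)(w-\oo)+w\},\qquad\ell=1,\ldots,p.
\]
Quadratic optimization over $[0,1]^n$ with such patterns is among the test problems of \cite{wlt}.

\begin{theorem}\label{thm:banded}
Fix $w>\oo\geq3$. There are $C,\eps_0>0$ such that the following holds for $0<\eps\leq\eps_0$ and $p\geq C\log^3(1/\eps)$. For the banded pattern with these parameters, every $\eps$-formulation for the sparse quadratic polynomials on $[0,1]^n$ has size at least $p\,\eps^{-(\oo-2)/2}/\Lambda_C(\eps)$.
\end{theorem}
\begin{proof}
Take $d:=\oo-2$, and choose $k$ by \eqref{eq:k} with $\theta=1/2$. Any $d+3=\oo+1$ consecutive variables lie in one block, and there are $n\geq p$ variables. So the pattern contains $\Omega(p/k^3)$ copies of the encoder of band type. Apply Lemma \ref{lem:reduce}(a) as before.
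\end{proof}

For a banded Hessian, that is for $\oo=w-1$, the optimal exponent on long chains thus lies between $(w-3)/2$ and $w/2$.

The size in Theorem \ref{thm:main} is linear in $p$, but the permitted error $\eps\|f\|_1$ usually grows with $p$ as well. At fixed absolute accuracy, linear growth is impossible in the worst case.

\begin{corollary}\label{cor:absolute}
Fix $w\geq3$ and $\delta>0$. For every large $p$ there is a pattern with at most $p$ blocks of at most $w$ variables for which the following holds. Let $\cY$, $\y(\cdot)$ and $L_f$ be data as in Definition \ref{def:form} on $[0,1]^n$. Suppose that, in place of \eqref{eq:lift} and \eqref{eq:bound}, they satisfy $L_f(\y(\x))=f(\x)$ and $\inf_{\cY}L_f\geq f^*-1$ for all sparse quadratic $f$ with coefficients in $[-1,1]$. Then the size is at least $p^{w/2-\delta}$.
\end{corollary}
\begin{proof}
Let $C$ be as in Theorem \ref{thm:main}. Put $p_1:=\lceil C\log^3p\rceil$, $\nu:=\lfloor p/p_1\rfloor$ and $\eps:=1/\nu$. Take the pattern that Theorem \ref{thm:main}(a) gives for $p_1$ and $\eps$, and form the disjoint union of $\nu$ copies of it.

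Let $f$ be a sparse quadratic polynomial on one copy with $\|f\|_1=1$. Then $\tilde f:=\sum_{l=1}^\nu(f(\x^l)-f(0))$ has coefficients in $[-1,1]$. Assign to $f$ the affine function $f(0)+L_{\tilde f}/\nu$, extend this by positive homogeneity, and assign to $\x$ the point $\y(\x,\ldots,\x)$. This is an $\eps$-relaxation for one copy, of the same size. Hence the size is at least $\nu^{w/2}/\Lambda_C(1/\nu)$, which exceeds $p^{w/2-\delta}$ for large $p$.
\end{proof}

\section{Conclusion}

For blocks of size $w\geq3$ and at least $C\log^3(1/\eps)$ blocks, the worst-case size of semidefinite relaxations of \eqref{pb} is now known up to a factor $\eps^{-o(1)}$. It is $p\,\eps^{-w/2}$ on the box and $p\,\eps^{-w}$ with constraints, and LPs attain it. This supports the design principle of Sparse-BSOS, which is to buy accuracy with linear inequalities. It does not show that Sparse-BSOS itself has the optimal size. Nor does it limit the advantage of SDPs on particular patterns or instances, or the power of methods that adapt their constraints to the objective.

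Our bounds do not settle blocks of size two, or a number of blocks that stays bounded as $\eps\to0$. For banded patterns they leave the exponent between $(\oo-2)/2$ and $w/2$. Finally, we have counted matrix entries. For the total order $\sum_is_i$ our results give only the square roots of the stated lower bounds, and we do not know whether these can be attained.

\begin{thebibliography}{99}

\bibitem{bm} D.~Bienstock and G.~Mu\~noz. LP formulations for polynomial optimization problems. \emph{SIAM J. Optim.} 28 (2018).

\bibitem{optimal} A.~T.~Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F.~Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026).

\bibitem{bpz} G.~Braun, S.~Pokutta and D.~Zink. Affine reductions for LPs and SDPs. \emph{Math. Program.} 173 (2019).

\bibitem{bdp} J.~Bri\"et, D.~Dadush and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.} 153 (2015).

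\bibitem{bounded} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026).

\bibitem{fmp} Y.~Faenza, G.~Mu\~noz and S.~Pokutta. New limits of treewidth-based tractability in optimization. \emph{Math. Program.} 191 (2022).

\bibitem{fiorini} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary and R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62 (2015).

\bibitem{gpt} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38 (2013).

\bibitem{grigoriev} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10 (2001).

\bibitem{kw} V.~Kaibel and S.~Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.} 53 (2015).

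\bibitem{kmr} M.~Korda, V.~Magron and R.~R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. \emph{Math. Program.} 209 (2025).

\bibitem{kl} P.~K.~Kothari and A.~D.~Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026).

\bibitem{lasserre} J.~B.~Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM J. Optim.} 17 (2006).

\bibitem{bsos} J.~B.~Lasserre, K.-C.~Toh and S.~Yang. A bounded degree SOS hierarchy for polynomial optimization. \emph{EURO J. Comput. Optim.} 5 (2017).

\bibitem{lrs} J.~R.~Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. 47th ACM STOC} (2015).

\bibitem{lewis} D.~R.~Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63 (1978).

\bibitem{liu} M.~Liu. Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631 (2026).

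\bibitem{openai} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math (2026).

\bibitem{ps} R.~T.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16 (1970).

\bibitem{sherstov} A.~A.~Sherstov. The pattern matrix method. \emph{SIAM J. Comput.} 40 (2011).

\bibitem{waki} H.~Waki, S.~Kim, M.~Kojima and M.~Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. \emph{SIAM J. Optim.} 17 (2006).

\bibitem{wlt} T.~Weisser, J.~B.~Lasserre and K.-C.~Toh. Sparse-BSOS: a bounded degree SOS hierarchy for large scale polynomial optimization with sparsity. \emph{Math. Program. Comput.} 10 (2018); arXiv:1607.01151.

\end{thebibliography}

\end{document}
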